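\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ELS}{\mathbb{ELS}}

\begin{document}
\title{Sharp bounds for second-largest and lower order statistics from heterogeneous scale samples with geometrically concave reversed hazard rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
Consider a $k$-out-of-$n$ system whose independent components follow an exponentiated location-scale model, with common location and shape parameters and a fixed sum of scale parameters. The known majorization theorem makes the homogeneous system the most reliable one under a condition that forces an infinite mean. We find the most reliable system, at every time and for every $k\ge2$, when the baseline reversed hazard rate is geometrically concave. This covers the Weibull, gamma, lognormal, log-logistic and Fr\'echet baselines with all values of their parameters. The best system divides the total scale equally among some of the components and gives nothing to the others. The statement fails for $k=1$. For baselines with unbounded support, we determine the optimal number of components, and show for $2\le k<n$ that the homogeneous system is stochastically largest if and only if the tail index is at most $\log\frac{n}{n-k}\big/\big(k\log\frac{n}{n-1}\big)$. For Weibull components, we also obtain the sharp upper bound over a majorization class. Partial extensions to Archimedean copulas are proved under conditions on a transformed baseline.
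\\[6pt]
\noindent{\bf Keywords:} Second-largest order statistic; $k$-out-of-$n$ system; usual stochastic order; reversed hazard rate; majorization; Archimedean copula.
\\[6pt]
{\bf Mathematics Subject Classification:} 60E15; 90B25.

\section{Introduction}

Stochastic comparisons allow one to bound a complicated lifetime distribution by a simple one, and to choose between competing designs. In reliability theory, the main test case is the $k$-out-of-$n$ system, which operates while $k$ or more of its $n$ components do. If $X_{1:n}\le\cdots\le X_{n:n}$ are the ordered component lifetimes, the system fails at time $X_{n-k+1:n}$. The parallel system has $k=1$, and the second-largest order statistic corresponds to $k=2$.

\citet{PP} compared order statistics from heterogeneous samples by majorization of the parameters. \citet{Hu} and \citet{SZ} continued this work for scale families and gamma samples. For exponential samples, \citet{BP} found the exact condition for comparison with a homogeneous sample in the usual stochastic order, and \citet{Yu} extended it to the hazard rate and dispersive orders. The subject is surveyed by \citet{BZ}. Recent results for dependent components are due to \citet{AHO} and \citet{Tor}. A related line of work treats the parameters as a budget to be allocated. \citet{Hoe} described the extremal distributions of a sum of independent Bernoulli variables with a given mean. \citet{DLR} gave conditions under which equal investments maximize the reliability of a $k$-out-of-$n$ system, and studied the linear response in detail. For $k=1$ the allocation problem is separable, and convex--concave problems of that kind go back at least to \citet{Gin}.

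Our starting point is the paper of \citet{DK} on second-largest order statistics in the exponentiated location-scale model. With common location $\lambda$ and common shape $\alpha>0$, the model is
\begin{equation}\label{model}
P(X_i\le x)=\left[F_b\left(\frac{x-\lambda}{\theta_i}\right)\right]^{\alpha},\qquad x>\lambda,\quad i=1,\dots,n.
\end{equation}
Let $\tilde r_b=f_b/F_b$ be the reversed hazard rate of the baseline $F_b$. Theorem 3.1 and Corollary 3.1 of that paper show that, if $w^2\tilde r_b(w)$ is increasing on $(0,\infty)$, equalizing the scales improves a $2$-out-of-$n$ system with independent components. The homogeneous system is then the best one with a given total scale $S=\sum_i\theta_i$. However, the hypothesis bounds $w^2f_b(w)$ away from zero for large $w$, so the components have infinite mean. For exponential components the conclusion is false (Example \ref{ex:exp}). Yet the question is most natural when the mean is finite, because fixing $S$ then fixes the total expected life of the components.

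We answer the question under the following condition, which says that $\tilde r_b$ is geometrically concave.
\begin{itemize}
\item[(C)] The function $y\mapsto\tilde r_b(e^y)$ is log-concave on $\mathbb R$ (the value zero is allowed).
\end{itemize}
Many standard lifetime distributions satisfy (C); see Example \ref{ex:C}. Our main result, Theorem \ref{main}, states that for independent components satisfying \eqref{model} and (C), and for $2\le k\le n$,
\begin{equation}\label{intro}
P(X_{n-k+1:n}>x)\le\max_{k\le m\le n}P\left\{\mathrm{Bin}\left(m,\,1-F_b^{\alpha}\Big(\frac{m(x-\lambda)}{S}\Big)\right)\ge k\right\},\qquad x>\lambda .
\end{equation}
The $m$th term is the reliability when $m$ scales equal $S/m$ and the rest are zero. Hence the bound is sharp at every $x$. To our knowledge it is new even for exponential components. The reliability is in general neither Schur-convex nor Schur-concave here. A three-variable argument in the spirit of \citet{Hoe} leaves at most one exceptional component. The main step is to show that it always pays to discard this component and share its scale among the others. That step requires $k\ge2$, and \eqref{intro} can fail for the largest order statistic.

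Section 2 contains definitions and lemmas. Subsection 3.1 proves \eqref{intro}, locates the optimal $m$, and derives necessary and sufficient conditions for the usual stochastic order. It also treats majorization classes for Weibull components. Subsection 3.2 gives partial extensions to Archimedean copulas, and Section 4 concludes.

All baselines are absolutely continuous, with $F_b(0)=0$ and $F_b(w)>0$ for $w>0$. Monotonicity is not strict unless we say so. We allow $\theta_i=0$, meaning $X_i=\lambda$. The reliability at a time $x>\lambda$ is continuous in $\bm\theta$, so our maxima are also the suprema over positive scale vectors.

\section{Background}

\subsection{Stochastic order and majorization}

\begin{definition}
We write $X\le_{st}Y$ if $P(X>x)\le P(Y>x)$ for all $x$. For $\bm\delta,\bm\theta\in\mathbb R^n$, we write $\bm\delta\preceq^m\bm\theta$ if $\sum_{i\le j}\delta_{i:n}\ge\sum_{i\le j}\theta_{i:n}$ for all $j$, with equality for $j=n$.
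\end{definition}

See \citet{SS} and \citet{MOA} for these orders. We use two standard facts on log-concavity. First, the probability mass function of a sum of independent Bernoulli variables is log-concave. Second, integrating a jointly log-concave function over some of its variables gives a log-concave function of the others \citep{Pre}. In particular, convolutions and tail integrals preserve log-concavity.

\subsection{The class of baseline distributions}

Put
\[
\rho(y)=e^y\tilde r_b(e^y),\qquad \Gamma(y)=-\log F_b(e^y)=\int_y^\infty\rho(v)\,dv .
\]
Condition (C) says that $\rho$ is log-concave, and then so is $\Gamma$. If in addition $F_b(w)<1$ for all $w$, then $\rho>0$ and the \emph{tail index}
\[
\gamma=\lim_{w\to\infty}\frac{-\log(1-F_b(w))}{\log w}=\lim_{y\to\infty}\frac{-\log\Gamma(y)}{y}\in(0,\infty]
\]
exists.

\begin{example}\label{ex:C}
When the density is positive, $1/\rho(y)=\int_0^1 f_b(ve^y)/f_b(e^y)\,dv$. Thus (C) holds whenever the integrand is log-convex in $y$. This is so for the lognormal densities, and for all generalized gamma densities $f_b(w)\propto w^{a-1}e^{-w^\beta}$, including the Weibull and gamma densities. For the log-logistic baseline $w^\beta/(1+w^\beta)$, the Fr\'echet baseline $\exp(-w^{-\beta})$ and the power baseline $\min(w,1)^\beta$, the function $\rho(y)$ equals $\beta/(1+e^{\beta y})$, $\beta e^{-\beta y}$ and $\beta\bm 1_{\{y\le0\}}$, respectively. These also satisfy (C) for every $\beta>0$.
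\end{example}

We say that (C$^+$) holds if (C) holds and $\tilde r_b$ is positive and continuously differentiable. For fixed $x>\lambda$, define
\begin{equation}\label{G}
G(\theta)=-\alpha\log F_b\Big(\frac{x-\lambda}{\theta}\Big),\qquad G(0)=0 .
\end{equation}
A component of scale $\theta$ survives time $x$ with probability $1-e^{-G(\theta)}$. Under (C$^+$), we also put
\[
g(\theta)=\theta G'(\theta)=\alpha\rho\Big(\log\frac{x-\lambda}{\theta}\Big),\qquad \varepsilon(\theta)=\frac{\theta g'(\theta)}{g(\theta)} .
\]

\begin{lemma}\label{lem:G}
Assume (C$^+$). Then $\varepsilon$ is decreasing and $g$ is increasing. If $a>0$, $0<c<1$ and $\omega=G'(ca)/G'(a)<1$, then
\[
G(ca)\le\frac{\log c}{\log(c\omega)}\,g(ca)\qquad\text{and}\qquad G(ca)\le c\omega\,G(a).
\]
\end{lemma}

\begin{proof}
The function $\log g$ is concave in $\log\theta$, so $\varepsilon$ decreases. If $\varepsilon$ took a negative value, $g$ would decay at least like a negative power, and $G$ would be bounded. This contradicts $F_b(0)=0$. Hence $g$ increases.

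Let $\bar\varepsilon=\log(c\omega)/\log c>1$. The function $g(ca)(\theta/(ca))^{\bar\varepsilon}$ agrees with $g$ at $ca$ and at $a$. By concavity, it lies above $g$ on $(0,ca]$ and below $g$ on $[ca,a]$. Integration with respect to $d\theta/\theta$ gives $G(ca)\le g(ca)/\bar\varepsilon$ and
\[
G(a)-G(ca)\ge\frac{g(ca)}{\bar\varepsilon}\Big(\frac1{c\omega}-1\Big)\ge G(ca)\Big(\frac1{c\omega}-1\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:elem}
Let $u,j,l>0$ and $0<\nu<1$.
\begin{itemize}
\item[(i)] $u/(1-e^{-u})\ge1+u/2$ and $u/(e^u-1)\ge1-u/2$.
\item[(ii)] $u^2\le(e^u-1)\log2$.
\item[(iii)] If $\omega=(j+l\nu)/(j+l)$, then $\log\omega/\log\nu\ge l\nu/(j+l\nu)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts of (i) say that $(u/2)\coth(u/2)\ge1$. For (ii), use $u^2\ge4u-4$ to get
\[
\frac{e^u-1}{u^2}\ge\frac1u+\frac12+\frac u6+\frac{u^2}{24}\ge\frac1u+\frac u3+\frac13\ge\frac2{\sqrt3}+\frac13>1.48>\frac1{\log2}.
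\]
For (iii), the function $v\mapsto\log\{(j+le^v)/(j+l)\}$ is convex. Its chord over $[\log\nu,0]$ therefore has slope at least its derivative at $\log\nu$.
\end{proof}

\subsection{Copula}

An Archimedean copula has the form $\psi(\phi(v_1)+\cdots+\phi(v_n))$, where the generator $\psi$ is $n$-monotone, $\psi(0)=1$, $\psi(\infty)=0$ and $\phi=\psi^{-1}$ \citep{MN}. We take $n\ge3$ and consider only generators that are positive and twice continuously differentiable on $(0,\infty)$. Then $\psi''$ is decreasing. It is also positive, since otherwise $\psi$ would eventually vanish.

We write $\bm X\sim\ELS(\lambda,\bm\theta,\alpha;F_b)$ for independent lifetimes satisfying \eqref{model}, and $\bm X\sim\ELS(\lambda,\bm\theta,\alpha;F_b,\psi)$ when they are joined by this copula.

\section{Comparison results}

Fix $S>0$. Let $\Sigma=\{\bm\theta\in[0,\infty)^n:\sum_i\theta_i=S\}$, and let $\bm\theta^{(m)}\in\Sigma$ have $m$ entries equal to $S/m$ and the rest equal to zero. For fixed $x>\lambda$, write $R(\bm\theta)=P(X_{n-k+1:n}>x)$.

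\subsection{Independent lifetimes}

For $m\ge k$, define
\[
B_m(t)=P\{\mathrm{Bin}(m,1-e^{-t})\ge k\},\qquad R_m(x)=B_m\big(G(S/m)\big).
\]
Then $R(\bm\theta^{(m)})=R_m(x)$, and
\begin{equation}\label{Bprime}
B_m'(t)=(m-k+1)\pi_m(t),\qquad \pi_m(t)=\binom m{k-1}(1-e^{-t})^{k-1}e^{-(m-k+1)t}.
\end{equation}

\begin{theorem}\label{main}
Let $\bm X\sim\ELS(\lambda,\bm\theta,\alpha;F_b)$, where $\bm\theta\in\Sigma$ and $F_b$ satisfies (C). For $2\le k\le n$ and every $x>\lambda$,
\begin{equation}\label{bound}
P(X_{n-k+1:n}>x)\le\max_{k\le m\le n}R_m(x),
\end{equation}
and the bound is attained in $\Sigma$. Under (C$^+$), every vector attaining it is a permutation of some $\bm\theta^{(m)}$.
\end{theorem}

The proof uses two lemmas. The first restricts the form of a maximizer.

\begin{lemma}\label{lem:shape}
Assume (C$^+$) and $2\le k\le n$, and let $\bm\theta$ maximize $R$ on $\Sigma$. If its positive entries are not all equal, they consist of $m\ge k-1$ copies of a number $a$ and one entry $ca$, where $0<c<1$ and
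\begin{equation}\label{foc}
\frac{G'(ca)}{G'(a)}=\frac1m\left\{m-k+1+(k-1)\frac{e^{G(ca)}-1}{e^{G(a)}-1}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
The maximum is positive, so at least $k$ entries are positive. Zero entries do not affect $R$, and we delete them. The partial derivatives of $R$ in the remaining entries are equal.

Put $q_i=e^{-G(\theta_i)}$ and $y_i=e^{G(\theta_i)}-1$. Let $N_{ij}$ count the survivors among the components other than $i$ and $j$. Then $P(N_{ij}=k-2)>0$, and we define
\[
z_{ij}=\frac{P(N_{ij}=k-1)}{P(N_{ij}=k-2)},\qquad u_z(\theta)=\frac{G'(\theta)}{z+e^{G(\theta)}-1}\quad(z\ge0).
\]
Component $i$ is pivotal when exactly $k-1$ of the others survive. With $z=z_{ij}$, this gives $\partial_iR=P(N_{ij}=k-2)\,q_iq_jG'(\theta_i)(z+y_j)$. Hence
\begin{equation}\label{pair}
\partial_iR-\partial_jR=P(N_{ij}=k-2)\,q_iq_j(z+y_i)(z+y_j)\,\{u_z(\theta_i)-u_z(\theta_j)\}.
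\end{equation}
Note that $z_{ij}$ does not depend on $\theta_i$ or $\theta_j$.

Consider the continuous function
\[
E_z(\theta)=\frac{\theta u_z'(\theta)}{u_z(\theta)}=\varepsilon(\theta)-1-\theta e^{G(\theta)}u_z(\theta),
\]
which is increasing in $z$. At a zero of $E_z$ we have $u_z'=0$, so $\theta e^{G}u_z$ has a positive derivative there. Since $\varepsilon$ decreases, $E_z$ is positive just to the left of each zero and negative just to the right. Thus $E_z$ has at most one zero, and is positive before it.

Suppose that three of the entries satisfy $\theta_1\le\theta_2<\theta_3$. By \eqref{pair} and Rolle's theorem, $E_{z_{23}}$ vanishes in $(\theta_2,\theta_3)$. It is therefore positive on $(0,\theta_2+h]$ for some $h>0$. Let $P_i$ be the probability of exactly $i$ survivors among the components other than $1,2,3$. The numbers $z_{12}$ and $z_{23}$ are the values of
\[
y\longmapsto\frac{P_{k-1}+yP_{k-2}}{P_{k-2}+yP_{k-3}}
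\]
at $y_3$ and $y_1$, respectively. This function increases, because $P_{k-2}^2\ge P_{k-1}P_{k-3}$. So $z_{12}\ge z_{23}$, and $u_{z_{12}}$ is strictly increasing on $(0,\theta_2+h]$. By \eqref{pair}, a small transfer from $\theta_1$ to $\theta_2$ strictly increases $R$, a contradiction.

Thus at most one positive entry is smaller than the largest. For the pair $(ca,a)$, the other $m-1$ components have scale $a$, so $z=(m-k+1)(e^{G(a)}-1)/(k-1)$. The equation $u_z(ca)=u_z(a)$ is \eqref{foc}.
\end{proof}

The second lemma is the estimate that removes the exceptional entry.

\begin{lemma}\label{lem:key}
Let $j,l\ge1$, $m=j+l$ and $0<s<t$. Put
\[
\kappa=\frac st,\qquad \nu=\frac{e^s-1}{e^t-1},\qquad \xi=\frac s{e^t-1},\qquad \omega=\frac{j+l\nu}m .
\]
If $\kappa/\omega\le c<1$, then
\begin{equation}\label{key}
\omega\Big(m+\frac c2\Big)\frac{\log c}{\log(c\omega)}\le j+\frac{j\xi}{2(j+\xi)} .
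\end{equation}
\end{lemma}

\begin{proof}
We have $0<\xi<\nu<\kappa<\omega<1$ and $\kappa<c$. Put $\eta=-\log\omega$ and $\zeta=-\log c$. The logarithmic derivative of the left side of \eqref{key} with respect to $\zeta$ is
\[
\frac{\eta}{\zeta(\zeta+\eta)}-\frac1{2me^\zeta+1}.
\]
It is nonnegative if $\eta(2me^\zeta+1-\zeta)\ge\zeta^2$. Now $m\eta\ge m(1-\omega)=l(1-\nu)\ge1-c$. Therefore Lemma \ref{lem:elem}(ii) gives
\[
\eta(2me^\zeta+1-\zeta)\ge m\eta e^\zeta\ge e^\zeta-1\ge\zeta^2 .
\]
So the left side of \eqref{key} decreases in $c$ on $[\kappa/\omega,1)$, and we may take $c=\kappa/\omega$.

Write
\[
M=m\omega=j+l\nu,\qquad \sigma=\frac{\log\omega}{\log\kappa},\qquad \sigma_0=\frac{\log\omega}{\log\nu},\qquad Z=M(\sigma-\sigma_0)\ge0 .
\]
By Lemma \ref{lem:elem}(iii), $1-\sigma\le1-\sigma_0\le j/M\le j/(j+\xi)$. The left side of \eqref{key} is now
\[
\Big(M+\frac\kappa2\Big)(1-\sigma)\le j-Z+\frac{j\kappa}{2(j+\xi)}\le j+\frac{j\xi}{2(j+\xi)}+\frac{\kappa-\xi}2-Z .
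\]
It suffices to show that $Z\ge\nu-\xi$ and $Z\ge\kappa-\nu$.

By Lemma \ref{lem:elem}(i),
\[
-\log\nu=\int_s^t\frac u{1-e^{-u}}\,\frac{du}u\ge\Big(1+\frac s2\Big)(-\log\kappa).
\]
Also $M\sigma_0\ge l\nu\ge\nu$. Hence
\[
Z=M\sigma_0\Big(\frac{\log\nu}{\log\kappa}-1\Big)\ge\frac{\nu s}2\ge\nu\Big(1-\frac s{e^s-1}\Big)=\nu-\xi .
\]
Next, $M\ge1$ and $l\ge1$ imply
\[
M\eta=M\log\Big(1+\frac{l(1-\nu)}M\Big)\ge\log(2-\nu)\ge(1-\nu)\log2 .
\]
Applying Lemma \ref{lem:elem}(ii) with $u=-\log v$, we obtain
\[
Z=M\eta\int_\nu^\kappa\frac{dv}{v\log^2v}\ge\int_\nu^\kappa\frac{(1-v)\log2}{v\log^2v}\,dv\ge\kappa-\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume first (C$^+$). The continuous function $R$ attains its maximum on $\Sigma$. Suppose that the positive entries of a maximizer are unequal. By Lemma \ref{lem:shape}, they are $m$ copies of $a$ and one entry $ca$. We show that $m$ copies of $a+ca/m$ give a strictly larger reliability.

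Put $l=k-1\ge1$, $j=m-l\ge0$, $s=G(ca)$ and $t=G(a)$. Define $\kappa,\nu,\xi,\omega$ by the formulas of Lemma \ref{lem:key}. By \eqref{foc}, $G'(ca)/G'(a)=\omega<1$. Lemma \ref{lem:G} gives $\kappa\le c\omega$. In particular $\omega>\kappa>\nu$, which forces $j\ge1$.

Let $\Delta=G(a+ca/m)-t$ and $D=j\Delta$. Since $g$ increases and $\log(1+v)\ge2v/(2+v)$ for $v\ge0$,
\[
\Delta\ge g(a)\log\Big(1+\frac cm\Big)\ge\frac{c\,g(a)}{m+c/2}=\frac{g(ca)}{\omega(m+c/2)} .
\]
Lemmas \ref{lem:G} and \ref{lem:key} now yield
\[
s\le\Delta\,\omega\Big(m+\frac c2\Big)\frac{\log c}{\log(c\omega)}\le D+\frac{D\xi}{2(j+\xi)} .
\]
In particular $s\le D(j+\xi)/j$, that is, $1/(j+\xi)\le D/(js)$. Substituting this in the last display gives
\begin{equation}\label{sD}
s\le D+\frac{D^2}{2j(e^t-1)} .
\end{equation}

The old reliability is $B_m(t)+(1-e^{-s})\pi_m(t)$ and the new one is $B_m(t+\Delta)$. For $v\ge0$,
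\[
\frac{\pi_m(t+v/j)}{\pi_m(t)}=e^{-v}\Big(1+\frac{1-e^{-v/j}}{e^t-1}\Big)^{l}\ge e^{-v}\Big(1+\frac{1-e^{-v}}{j(e^t-1)}\Big).
\]
By \eqref{Bprime}, $B_m(t+\Delta)-B_m(t)=\int_0^D\pi_m(t+v/j)\,dv$. So the gain in reliability, divided by $\pi_m(t)$, is at least
\begin{align*}
e^{-s}-e^{-D}+\frac{(1-e^{-D})^2}{2j(e^t-1)}
&=e^{-D}\left\{e^{D-s}-1+\frac{4\sinh^2(D/2)}{2j(e^t-1)}\right\}\\
&>e^{-D}\left\{D-s+\frac{D^2}{2j(e^t-1)}\right\}\ge0,
\end{align*}
where the last step is \eqref{sD}. This contradicts maximality and proves the theorem under (C$^+$).

Now assume only (C). Let $W$ be standard normal and, for $h>0$, put $\Gamma_h(y)=E\,\Gamma(y+hW)$. This is finite, since log-concave functions grow at most exponentially. The function $F_h(w)=\exp\{-\Gamma_h(\log w)\}$ is a baseline distribution function. Moreover, $-\Gamma_h'$ is the convolution of $\rho$ with a normal density, so it is positive, smooth and log-concave. Thus $F_h$ satisfies (C$^+$), and \eqref{bound} holds for $F_h$. By dominated convergence, $F_h\to F_b$ pointwise as $h\downarrow0$. Both sides of \eqref{bound} are continuous functions of finitely many values of the baseline, so the inequality passes to the limit.
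\end{proof}

Neither the restriction $k\ge2$ nor condition (C) can be omitted.

\begin{counterexample}\label{cex}
Take $\alpha=1$ and $x-\lambda=1$.

(i) Let $\beta=1.1$, and let $F_b(w)=e^{-1/\beta}w$ for $w\le1$ and $F_b(w)=\exp(-w^{-\beta}/\beta)$ for $w\ge1$. Then $\rho(y)=\min(1,e^{-\beta y})$, so (C) holds. For $k=1$ and $n=2$, we have $R=1-e^{-G(\theta_1)-G(\theta_2)}$. To three decimals, $G(\theta_1)+G(\theta_2)$ equals $1.315$ at $(3/2,0)$, $1.325$ at $(3/4,3/4)$ and $1.333$ at $(1,1/2)$. Thus \eqref{bound} fails for the largest order statistic.

(ii) Take a baseline with $F_b(2/5)=F_b(1/2)=0.5$ and $F_b(3/5)=F_b(1)=0.9$. For $k=2$, $n=3$ and $S=5$, we get $R(2,2,1)=0.3$, whereas $R_2(x)=0.25$ and $R_3(x)=0.028$.
\end{counterexample}

We next locate the maximum in \eqref{bound}. For $2\le k<m$, put
\[
\gamma_{k,m}=\frac{\log\{m/(m-k)\}}{k\log\{m/(m-1)\}} .
\]
Bernoulli's inequality shows that $\gamma_{k,m}>1$.

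\begin{theorem}\label{which}
Assume (C), $F_b(w)<1$ for all $w$, and $k\ge2$. There are thresholds $\infty=x_k\ge x_{k+1}\ge x_{k+2}\ge\cdots\ge\lambda$, not depending on $n$, with the following properties.
\begin{itemize}
\item[(i)] For $m>k$ and $x>\lambda$, we have $R_m(x)\ge R_{m-1}(x)$ if and only if $x\le x_m$.
\item[(ii)] The maximum in \eqref{bound} is attained at the largest $m\le n$ with $x\le x_m$. The homogeneous system is optimal at time $x$ if and only if $x\le x_n$.
\item[(iii)] For $m>k$, we have $x_m=\infty$ if and only if $\gamma\le\gamma_{k,m}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $m>k$ and $c>1$, let $h_c(t)=B_m(t)-B_{m-1}(ct)$. Then $h_c(0)=h_c(\infty)=0$. By \eqref{Bprime},
\[
\frac{cB_{m-1}'(ct)}{B_m'(t)}=\frac{c(m-k)}m\Big(\frac{1-e^{-ct}}{1-e^{-t}}\Big)^{k-1}e^{\{m-k+1-c(m-k)\}t}.
\]
The logarithm of this ratio has second derivative
\[
\frac{k-1}4\left\{\frac1{\sinh^2(t/2)}-\frac{c^2}{\sinh^2(ct/2)}\right\}\ge0,
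\]
and the ratio tends to $c^k(m-k)/m$ as $t\downarrow0$. Hence the set where $h_c'\ge0$ is an interval. If $h_c(t_1)<0$, then $h_c'>0$ somewhere to the right of $t_1$. The mean value theorem therefore gives three conclusions:
\begin{itemize}
\item[(a)] if $h_c(t_0)\ge0$ for some $t_0>0$, then $h_c\ge0$ on $[t_0,\infty)$;
\item[(b)] if $c^k\le m/(m-k)$, then $h_c\ge0$ everywhere;
\item[(c)] if $c^k>m/(m-k)$, then $h_c(t)<0$ for small $t>0$.
\end{itemize}

Let $t(x)=G(S/m)$ and $c(x)=G(S/(m-1))/G(S/m)$, so that $R_m(x)-R_{m-1}(x)=h_{c(x)}(t(x))$. As $x$ increases, $t(x)$ decreases to zero. By log-concavity of $\Gamma$, $c(x)$ increases to $\{m/(m-1)\}^\gamma$. Since $h_c$ decreases in $c$, (a) and continuity in $x$ prove (i), while (b) and (c) prove (iii).

It remains to show that $x_{m+1}\le x_m$, for then (ii) follows from (i). The function $B_m$ is the distribution function of the $k$th smallest of $m$ independent standard exponential variables. By the usual representation through spacings,
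\[
R_m(x)=P\left\{\sum_{i=0}^{k-1}\frac{e^{L_i}}{e^u-i}\le\alpha\Gamma\Big(u+\log\frac{x-\lambda}S\Big)\right\},\qquad u=\log m,
\]
where the $e^{L_i}$ are independent standard exponential variables. The $L_i$ have a log-concave joint density. For real $u>\log(k-1)$, the sum is log-convex in $(u,L_0,\dots,L_{k-1})$ and the right side is log-concave in $u$. The inequality thus defines a convex set. By Pr\'ekopa's theorem, $\log R_m(x)$ is concave in $\log m$. Consequently, $R_{m+1}(x)\ge R_m(x)$ implies $R_m(x)\ge R_{m-1}(x)$.
\end{proof}

\begin{example}\label{ex:exp}
Take independent exponential lifetimes whose means sum to $S$, and let $k=2$. With $v=e^{-x/S}$,
\[
R_2(x)=v^4,\qquad R_3(x)=3v^6-2v^9,\qquad R_4(x)=6v^8-8v^{12}+3v^{16}.
\]
This gives $x_3\approx0.456S$ and $x_4\approx0.272S$. For every $n\ge3$, the best system uses three equal components if $x_4<x<x_3$, and two if $x>x_3$. In particular, $P(X_{n-1:n}>x)\le e^{-4x/S}$ for $x\ge x_3$, whatever the number of components.
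\end{example}

We can now say exactly when the homogeneous system is best at all times.

\begin{corollary}\label{cor:st}
Assume (C), $F_b(w)<1$ for all $w$, $2\le k<n$ and $p>0$. Let $\bm X\sim\ELS(\lambda,\bm\theta,\alpha;F_b)$ and $\bm Y\sim\ELS(\lambda,\bar\theta_p\bm1_n,\alpha;F_b)$, where $\bar\theta_p=(n^{-1}\sum_i\theta_i^p)^{1/p}$ and $\bm1_n=(1,\dots,1)$. Then
\[
X_{n-k+1:n}\le_{st}Y_{n-k+1:n}\ \text{ for all }\bm\theta\in(0,\infty)^n\quad\Longleftrightarrow\quad\gamma\le p\,\gamma_{k,n}.
\]
\end{corollary}

\begin{proof}
For $p=1$, combine Theorems \ref{main} and \ref{which} with continuity in $\bm\theta$. For general $p$, apply this case to $(X_i-\lambda)^p$. These variables have scales $\theta_i^p$ and baseline $F_b(w^{1/p})$, which satisfies (C) and has tail index $\gamma/p$.
\end{proof}

Within the class (C), the condition of \citet{DK} that $w^2\tilde r_b(w)$ be increasing amounts to $\gamma\le1$. For their comparison with the homogeneous $2$-out-of-$n$ system, the exact threshold is $\gamma_{2,n}$. It does not depend on $\alpha$, and it admits finite means. For instance, $\gamma_{2,3}\approx1.355$.

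Taking reciprocals identifies the least reliable system with a given total rate.

\begin{corollary}\label{cor:dual}
Let $F$ be a baseline with $F(w)<1$ for all $w$, whose hazard rate $r$ is such that $r(e^y)$ is log-concave. Let $X_1,\dots,X_n$ be independent with distribution functions $F(\mu_ix)$, where $\mu_i>0$ and $\sum_i\mu_i=S$. For $2\le k\le n$ and $x>0$, we have the sharp bound
\[
P(X_{k:n}\le x)\le\max_{k\le m\le n}P\{\mathrm{Bin}(m,F(Sx/m))\ge k\}.
\]
Let $Y_1,\dots,Y_n$ be independent with distribution function $F(Sx/n)$, and let $2\le k<n$. Then $Y_{k:n}\le_{st}X_{k:n}$ for all such $\bm\mu$ if and only if $\lim_{w\downarrow0}\log F(w)/\log w\le\gamma_{k,n}$.
\end{corollary}

\begin{proof}
The variables $1/X_i$ have scales $\mu_i$ and baseline $F_b(w)=1-F(1/w)$, for which $\rho(y)=e^{-y}r(e^{-y})$. Their $k$th largest is $1/X_{k:n}$. Apply Theorem \ref{main} and Corollary \ref{cor:st}.
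\end{proof}

\begin{example}
The hypothesis of Corollary \ref{cor:dual} holds for Weibull distributions. It also holds for gamma distributions of shape $a\ge1$, since $1/r(w)=\int_0^\infty(1+v/w)^{a-1}e^{-v}\,dv$ is log-convex in $\log w$. In both families, the order $Y_{k:n}\le_{st}X_{k:n}$ is classical for shapes $a\le1$ \citep{PP,SZ}. For $a>1$ and $2\le k<n$, it holds for all rate vectors exactly when $a\le\gamma_{k,n}$. For the second-largest order statistic, with $n\ge3$, this reads
\[
a\le\frac{\log n}{(n-1)\log\{n/(n-1)\}} .
\]
The right side is about $2.43$ for $n=10$ and $4.63$ for $n=100$.
\end{example}

\begin{remark}
The constant $\gamma_{k,n}$ also occurs in the sharp inequality between elementary symmetric means and power means, which we know as an inequality of M.~E.~Kuczma; see \citet{Gao} for inequalities of this type. For Weibull samples, the stochastic order in Corollary \ref{cor:dual} can alternatively be derived from that inequality and the theorem of \citet{BP}. Our proofs use neither result.
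\end{remark}

The simplex $\Sigma$ consists of the vectors majorized by $(0,\dots,0,S)$. For Weibull components, we can treat the vectors majorized by any given positive vector. If $\Pi$ is a partition of $\{1,\dots,n\}$ into blocks of consecutive integers, let $\bm\theta^\Pi$ be obtained by averaging $\bm\theta$ over each block.

\begin{theorem}\label{weibull}
Let the components be independent, with $\alpha=1$ and $F_b(w)=1-e^{-w^\beta}$, $\beta>0$. Let $2\le k\le n$ and $0<\theta_1\le\cdots\le\theta_n$. For every $x>\lambda$,
\[
\max_{\bm\delta\preceq^m\bm\theta}R(\bm\delta)=\max_\Pi R(\bm\theta^\Pi).
\]
\end{theorem}

\begin{proof}
Each $\bm\theta^\Pi$ is majorized by $\bm\theta$. Let $\bm\delta$ be a maximizer, arranged increasingly. The indices at which the partial sums of $\bm\delta$ and $\bm\theta$ agree determine a partition $\Pi$. It suffices to show that $\bm\delta$ is constant on each block.

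Suppose that $\delta_i<\delta_j$ within a block. On every block, $\bm\delta$ is majorized by $\bm\theta$, and the intermediate inequalities are strict. Majorization is preserved by concatenation, so small transfers between $\delta_i$ and $\delta_j$ are admissible in both directions. By \eqref{pair}, $u_z(\delta_i)=u_z(\delta_j)=:u$, where $z=z_{ij}$. We show that
\begin{equation}\label{second}
u_z'(\delta_i)+u_z'(\delta_j)>0 .
\end{equation}
Then \eqref{pair} shows that a small transfer from $\delta_j$ to $\delta_i$ strictly increases $R$, a contradiction.

Put $H=\{(x-\lambda)/\theta\}^\beta$ and $K=\beta/(x-\lambda)$. Direct calculation gives
\[
u_z=\frac{KH^{1+1/\beta}}{1+z(e^H-1)},\qquad \frac{u_z'}{u_z}=zu_ze^H-K\Big(1+\frac1\beta\Big)H^{1/\beta}.
\]
Let $H_1>H_2$ be the values of $H$ at $\delta_i$ and $\delta_j$. Put $D=(H_1-H_2)/2$ and $\tau=\frac12\log(H_1/H_2)$. Equality of the two values of $u_z$ gives
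\[
zu=K\,\frac{H_1^{1+1/\beta}-H_2^{1+1/\beta}}{e^{H_1}-e^{H_2}},\qquad
\Big(\frac{H_1}{H_2}\Big)^{1+1/\beta}\le\frac{e^{H_1}-1}{e^{H_2}-1}\le e^{2D}\frac{H_1}{H_2}.
\]
The second relation says that $D\ge\tau/\beta$. By the first, \eqref{second} is equivalent to
\[
\frac{H_1^{1+1/\beta}-H_2^{1+1/\beta}}{H_1^{1/\beta}+H_2^{1/\beta}}\,\coth D>1+\frac1\beta .
\]
The left side equals $D\coth D\,\{1+\coth\tau\,\tanh(\tau/\beta)\}$. Since $D\coth D$ increases in $D$, this is at least
\[
\frac\tau\beta\coth\frac\tau\beta+\frac\tau\beta\coth\tau>1+\frac1\beta .\qedhere
\]
\end{proof}

\subsection{Dependent lifetimes}

For $\bm X\sim\ELS(\lambda,\bm\theta,\alpha;F_b,\psi)$, the conditions are placed on the transformed baseline
\[
F_*(w)=\exp\{-\phi(F_b^\alpha(w))\},
\]
whose reversed hazard rate we denote by $\tilde r_*$. In this subsection, $G(\theta)=-\log F_*((x-\lambda)/\theta)$, and $g$ and $\varepsilon$ are defined from this $G$. \citet{DK} assume that $\psi$ is log-concave and $w^2\tilde r_b(w)$ is increasing, which makes $w^2\tilde r_*(w)$ increasing. The next theorem includes a case with the opposite monotonicity, and does not require $\psi$ to be log-concave.

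\begin{theorem}\label{dep}
Let $\bm X\sim\ELS(\lambda,\bm\theta,\alpha;F_b,\psi)$, with $\psi$ as in Subsection 2.3, and suppose that $F_*$ satisfies (C$^+$). Fix $x>\lambda$, and let $\bm\theta$ maximize $P(X_{n-1:n}>x)$ on $\Sigma$.
\begin{itemize}
\item[(i)] At most one positive entry of $\bm\theta$ is smaller than the largest entry.
\item[(ii)] If $w^2\tilde r_*(w)$ is decreasing, then $\bm\theta$ is a permutation of $\bm\theta^{(m)}$ for some $2\le m\le n$.
\end{itemize}
\end{theorem}

\begin{proof}
With $t_i=G(\theta_i)$ and $T=\sum_it_i$, we have
\begin{equation}\label{arch}
1-R=\sum_{i=1}^n\psi(T-t_i)-(n-1)\psi(T).
\end{equation}
Strict convexity of $\psi$ gives $R(\bm\theta^{(2)})>0$, so a maximizer has at least two positive entries. We again delete the zero entries. Fix $T$ at its value at the maximizer, and put
\[
y(v)=\psi'(T)-\psi'(T-v)\quad(0\le v<T),\qquad Y=\sum_iy(t_i).
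\]
The function $y$ is convex, with $y(0)=0$ and $y'>0$, and $\partial R/\partial t_i=Y-y(t_i)>0$.

(i) The function $U(\theta)=G'(\theta)\{Y-y(G(\theta))\}$ takes the same value at all the entries. On $(0,\max_i\theta_i]$,
\[
\frac{\theta U'(\theta)}{U(\theta)}=\varepsilon(\theta)-1-\frac{g(\theta)\,y'(G(\theta))}{Y-y(G(\theta))}
\]
is strictly decreasing, by Lemma \ref{lem:G}. So the entries take at most two values. If they take two values $ca<a$, then $U'(ca)>0$. Suppose that $ca$ occurs twice. By \eqref{arch}, replacing these two entries by $ca\pm h$ changes $R$ by $U'(ca)h^2+o(h^2)$, contrary to maximality.

(ii) The additional assumption says that $G$ is convex. Suppose that the entries are $m$ copies of $a$ and one entry $ca$, with $0<c<1$. Put $s=G(ca)$, $t=G(a)$, $j=m-1$ and $\nu=y(s)/y(t)\le s/t$. The equation $U(ca)=U(a)$ gives
\[
\omega:=\frac{G'(ca)}{G'(a)}=\frac{j+\nu}m<1 .
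\]
By Lemma \ref{lem:G}, $\nu\le s/t\le c\omega$, so $j\ge1$. The same lemma, Lemma \ref{lem:elem}(iii) and convexity of $G$ give
\[
s\le\Big(1-\frac{\log\omega}{\log\nu}\Big)g(ca)\le\frac{j\,g(ca)}{m\omega}=j\,\frac{ca}m\,G'(a)\le j\{G(a+ca/m)-t\}.
\]
Thus $m$ copies of $a+ca/m$ are at least as reliable as $m$ components with $t_i=t+s/j$. By \eqref{arch}, the reliability of the latter system exceeds that of the maximizer by
\[
\psi(mt)+j\psi(mt+ms/j)-m\psi(mt+s).
\]
This is positive by strict convexity of $\psi$, a contradiction.
\end{proof}

The threshold in Corollary \ref{cor:st} does not depend on the exponent $\alpha$. For this reason it carries over to frailty copulas, for every $2\le k<n$.

\begin{theorem}\label{frailty}
Let $\psi(v)=Ee^{-vV}$ for a positive random variable $V$. Suppose that $F_*$ satisfies (C) and $F_*(w)<1$ for all $w$, and let $\gamma_*$ be its tail index. Let $2\le k<n$, $\bm X\sim\ELS(\lambda,\bm\theta,\alpha;F_b,\psi)$ and $\bm Y\sim\ELS(\lambda,\bar\theta_1\bm1_n,\alpha;F_b,\psi)$. If $\gamma_*\le\gamma_{k,n}$, then $X_{n-k+1:n}\le_{st}Y_{n-k+1:n}$ for all $\bm\theta\in(0,\infty)^n$. The converse holds if $EV^k<\infty$.
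\end{theorem}

\begin{proof}
As in \citet{MO}, the joint distribution function of $\bm X$ is
\[
E\prod_{i=1}^n\left[F_*\Big(\frac{x_i-\lambda}{\theta_i}\Big)\right]^V .
\]
So $\bm X$ is a mixture of independent samples $\ELS(\lambda,\bm\theta,V;F_*)$, and similarly for $\bm Y$. Applying Corollary \ref{cor:st} conditionally on $V$ proves the first assertion.

For the converse, note that $B_m(t)\le\binom mkt^k$, with asymptotic equality as $t\downarrow0$. By dominated convergence, $EB_m(Vt)\sim\binom mkt^kEV^k$. Therefore
\[
\lim_{x\to\infty}\frac{R(\bm\theta^{(n-1)})}{R(\bm\theta^{(n)})}=\frac{n-k}n\Big(\frac n{n-1}\Big)^{k\gamma_*}.
\]
If $\gamma_*>\gamma_{k,n}$, the limit exceeds one. The order then fails for $\bm\theta^{(n-1)}$ and, by continuity, for nearby positive vectors.
\end{proof}

\begin{example}
(i) For the Gumbel generator $\psi(v)=\exp(-v^{1/\vartheta})$, $\vartheta\ge1$, we have $e^y\tilde r_*(e^y)=\vartheta\alpha^\vartheta\Gamma(y)^{\vartheta-1}\rho(y)$. Hence $F_*$ inherits (C) and (C$^+$) from $F_b$. For the Fr\'echet baseline, Theorem \ref{dep}(ii) applies when $\beta\vartheta\ge1$.

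(ii) Take the Clayton generator $\psi(v)=(1+v)^{-1/\vartheta}$, $\vartheta>0$, and the log-logistic baseline, with $\alpha\vartheta\le1$. Then
\[
w\tilde r_*(w)=\alpha\vartheta\beta\,w^{-\beta}(1+w^{-\beta})^{\alpha\vartheta-1}.
\]
So (C$^+$) holds and $\gamma_*=\beta$, and $V$ has a gamma distribution. For $2\le k<n$, the homogeneous system is stochastically largest if and only if $\beta\le\gamma_{k,n}$. Theorem \ref{dep}(ii) applies when $\alpha\vartheta\beta\ge1$.
\end{example}

\section{Conclusion}

For independent components with common location and shape and a geometrically concave baseline reversed hazard rate, we have found the most reliable $k$-out-of-$n$ system with a given total scale, for every $k\ge2$. It is homogeneous on a subset of the components. When the support is unbounded, the optimal number of components decreases with the mission time, and the tail index alone decides whether all $n$ should be used at all times. The second-largest order statistic is the highest one for which the description holds throughout this class.

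The dependent case is only partly settled. We have obtained the optimal vectors at each time for $k=2$ under an additional monotonicity condition, and a criterion for the usual stochastic order under frailty copulas. The general Archimedean case remains open, as does the case in which locations or shapes vary together with the scales.

\begin{thebibliography}{99}

\bibitem[Arab et al.(2026)]{AHO} Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.

\bibitem[Balakrishnan and Zhao(2013)]{BZ} Balakrishnan, N. and Zhao, P. (2013). Ordering properties of order statistics from heterogeneous populations: a review with an emphasis on some recent developments. \emph{Probab. Engrg. Inform. Sci.} 27, 403--443.

\bibitem[Bon and P\u{a}lt\u{a}nea(2006)]{BP} Bon, J.-L. and P\u{a}lt\u{a}nea, E. (2006). Comparison of order statistics in a random sequence to the same statistics with i.i.d. variables. \emph{ESAIM Probab. Stat.} 10, 1--10.

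\bibitem[Das and Kayal(2021)]{DK} Das, S. and Kayal, S. (2021). Some new ordering results on stochastic comparisons of second largest order statistics from independent and interdependent heterogeneous distributions. arXiv:2104.08611.

\bibitem[Derman et al.(1974)]{DLR} Derman, C., Lieberman, G. J. and Ross, S. M. (1974). Optimal allocations in the construction of $k$-out-of-$n$ reliability systems. \emph{Management Sci.} 21, 241--250.

\bibitem[Gao(2009)]{Gao} Gao, P. (2009). On an inequality of Diananda, Part IV. \emph{Int. J. Math. Math. Sci.}, Article ID 468290.

\bibitem[Ginsberg(1974)]{Gin} Ginsberg, W. (1974). The multiplant firm with increasing returns to scale. \emph{J. Econom. Theory} 9, 283--292.

\bibitem[Hoeffding(1956)]{Hoe} Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.

\bibitem[Hu(1995)]{Hu} Hu, T. (1995). Monotone coupling and stochastic ordering of order statistics. \emph{Systems Sci. Math. Sci.} 8, 209--214.

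\bibitem[Marshall and Olkin(1988)]{MO} Marshall, A. W. and Olkin, I. (1988). Families of multivariate distributions. \emph{J. Amer. Statist. Assoc.} 83, 834--841.

\bibitem[Marshall et al.(2011)]{MOA} Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.

\bibitem[McNeil and Ne\v{s}lehov\'a(2009)]{MN} McNeil, A. J. and Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 3059--3097.

\bibitem[Pledger and Proschan(1971)]{PP} Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics} (J. S. Rustagi, ed.), 89--113. Academic Press, New York.

\bibitem[Pr\'ekopa(1973)]{Pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

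\bibitem[Shaked and Shanthikumar(2007)]{SS} Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New York.

\bibitem[Sun and Zhang(2005)]{SZ} Sun, L. and Zhang, X. (2005). Stochastic comparisons of order statistics from gamma distributions. \emph{J. Multivariate Anal.} 93, 112--121.

\bibitem[Torrado(2026)]{Tor} Torrado, N. (2026). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.

\bibitem[Yu(2016)]{Yu} Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564.

\end{thebibliography}
\end{document}
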